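\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathrm E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{From the reflected filter to Mortensen's cost-to-come --\\
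The exact rate $\e^{3/4}$ under white measurement noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study state estimation for a dynamics reflected at the boundary of $\R_+$. The coefficients are smooth and bounded, the drift vanishes at $0$, and the sensor satisfies $h'(0)\neq0$. When the noise parameter $\e$ of the filter tends to zero, the Hopf--Cole transform $w^\e$ of the robust Zakai density converges to Mortensen's cost-to-come $w$. We find the first correction when the observation is a Brownian sample path of fixed intensity $\sigma$. Almost surely, for all $x,t>0$,
\[
w^\e(x,t)=w(x,t)+c_*\,\frac{\nu_{x,t}([0,t])}{\sqrt{\sigma|h'(0)|}}\;\e^{3/4}+o(\e^{3/4}).
\]
Here $c_*>0$ is a universal constant, and $\nu_{x,t}$ is the Lagrange multiplier of the constraint along the largest optimal trajectory. For a monotone sensor, $\nu_{x,t}\neq0$ with positive probability, so the exponent $3/4$ cannot be improved. No convexity, uniqueness or non-degeneracy is assumed for the estimation problem. The exponent comes from the fractal set of times at which the optimal trajectory touches the boundary, which we describe through Burgers turbulence with Brownian initial velocity.
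\end{abstract}

\tableofcontents

\section{Introduction}

This paper deals with the estimation of a nonnegative state, governed by a variational inequality, from a record of noisy measurements. One way to compute a deterministic estimator is to feed the record to a stochastic filter whose noise parameter $\e$ is small. We ask how large an error this makes on the underlying value function.

For unconstrained dynamics, Mortensen \cite{Mor} ranked the possible states by their cost-to-come, the least disturbance energy that explains the record. Hijab \cite{Hij}, James and Baras \cite{JB} and Fleming \cite{Fle} obtained this function as the limit of $w^\e=-\e\log q^\e$, where $q^\e$ is the unnormalised filtering density. Chaintron, Mateos Gonz\'alez, Mertz and Moireau \cite{CMMM} considered the reflected dynamics on $\R_+$. For a $C^1$ record they proved that $w^\e$ converges locally uniformly, without a rate. They doubted that the limit is the cost-to-come, and suggested running the filter at a small positive $\e$. Chaintron, Mertz, Moireau and Zidani \cite{CMMZ} later recovered the cost-to-come through a Laplace principle in bounded convex domains, again for $C^1$ records and without a rate in $\e$.

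The function $w^\e$ solves a viscous Hamilton--Jacobi equation with a Neumann condition. Without a boundary, the optimal vanishing viscosity rate for uniformly convex Hamiltonians and regular data is $\e|\log\e|$, by Chaintron and Daudin \cite{CD} and Cirant and Goffi \cite{CG}. The extension to boundary problems is raised in \cite[Section 1.4]{CD}. For Neumann problems in convex domains with a Lipschitz potential, Goffi \cite{Gof} obtains the rate $\sqrt\e$, and gives better bounds under a sign condition on the normal derivative of the potential. In filtering, the potential contains the derivative of the record. For a record with white measurement noise, it is not a function of time and has no sign.

We treat such records, for smooth bounded coefficients with $f(0)=0$ and $h'(0)\ne0$, where $f$ is the drift and $h$ the sensor. Theorem~\ref{thm:main} shows that $\e^{-3/4}(w^\e-w)$ converges almost surely at every $x,t>0$, and identifies the limit. For a monotone sensor the limit is positive with positive probability. Thus the stability result of \cite{CMMM} extends to these records with the rate $\e^{3/4}$, and with no better rate.

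The proof relies on several known ideas. We write $w^\e$ as an action regularised by the Fisher information, as is done for Schr\"odinger bridges \cite{CGP,GLR}. Near the boundary, the optimal trajectory resembles the difference between an integrated Brownian motion and its convex minorant. Sinai \cite{Sin} proved that the corresponding contact set has dimension $1/2$, and Bertoin \cite{Ber} proved that it is regenerative; see also \cite{CaDu}. We obtain $c_*$ from subadditive and superadditive cell problems, in the manner of stochastic homogenisation \cite{DM}. The closest probabilistic works known to us concern Brownian motion above a smooth concave wall \cite{FS} and above a quenched Brownian wall \cite{MM}. The latter also uses the subadditive ergodic theorem.

Section~\ref{sec:main} states the result. Section~\ref{sec:control} turns the error into a variational problem around the optimal trajectory. The cell problems are studied in Section~\ref{sec:cell} for a general forcing and in Section~\ref{sec:brown} for a Brownian one. Section~\ref{sec:proof} proves the theorem, and the appendix derives the variational formula.

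\section{Main results}\label{sec:main}

As in \cite{CMMM}, the state $x(s)\geq0$ is driven by a square-integrable disturbance $\omega$ through
\begin{equation}\label{eq:VI}
\big(f(x(s))+\omega(s)-\dot x(s)\big)\,(v-x(s))\leq0\qquad\text{for a.e. }s\text{ and all }v\geq0.
\end{equation}
The record $y$ is a perturbed primitive of $h(x(\cdot))$, and $\psi$ is the cost of the initial state. We assume throughout that
\begin{equation}\label{H}\tag{H}
f\in C^2_b(\R_+),\qquad f(0)=0,\qquad h\in C^3_b(\R_+),\qquad \psi\text{ is bounded and Lipschitz},
\end{equation}
and that $y$ is continuous with $y(0)=0$. A \emph{path} on a compact interval $I$ is an element of $H^1(I;\R_+)$. The integral of an $H^1$ function against the differential of a continuous function is defined by integration by parts.

\subsection{Cost-to-come and contact measure for a continuous record}

For a path $\gamma$ on $[0,t]$, let
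\[
J(\gamma):=\psi(\gamma(0))+\frac12\int_0^t\big[(\dot\gamma-f(\gamma))^2+h(\gamma)^2\big]\dd s-\int_0^th(\gamma)\dd y,
\qquad w(x,t):=\min_{\gamma(t)=x}J(\gamma).
\]
Since $f(0)=0$, the cheapest disturbance that produces $\gamma$ in \eqref{eq:VI} is $\dot\gamma-f(\gamma)$; compare \cite[Remark 2.1]{CMMZ}. For $y\in H^1$, Mortensen's cost-to-come is therefore $w+\frac12\int_0^t\dot y^2$. The last term does not depend on $x$, and dropping it gives a meaning to the problem for continuous $y$.

Minimisers exist and form a compact set for the uniform norm, because $J$ is coercive and weakly lower semicontinuous on $\{\gamma(t)=x\}$. This set is stable under maxima, because $J(\gamma\vee\gamma')+J(\gamma\wedge\gamma')=J(\gamma)+J(\gamma')$. Hence there is a \emph{largest minimiser} $\bar x$. Set
\begin{equation}\label{eq:z}
U:=\tfrac12(f^2+h^2),\qquad z(s):=\int_0^sU'(\bar x)\dd r-\int_0^sh'(\bar x)\dd y,\qquad F:=z-\dot{\bar x}.
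\end{equation}
Without the constraint, the Euler--Lagrange equation would say that $F$ is constant. Lemma~\ref{lem:EL} shows that $F$ is continuous and nondecreasing, and increases only when $\bar x=0$. We call $\nu_{x,t}:=\mathrm dF$ the \emph{contact measure}. It is the Lagrange multiplier of the constraint $\gamma\geq0$.

\subsection{The exact speed of the small noise limit}

For $y\in C^1$, the unnormalised filtering density is the bounded solution of
\begin{equation}\label{eq:zakai}
\begin{cases}
\partial_tq^\e=\dfrac\e2\partial^2_{xx}q^\e-\partial_x(fq^\e)+\dfrac1\e\Big(h\dot y-\dfrac12h^2\Big)q^\e,& x>0,\ t>0,\\[2mm]
\partial_xq^\e(0,t)=0,\qquad q^\e(x,0)=e^{-\psi(x)/\e}.
\end{cases}
\end{equation}
The map $y\mapsto q^\e(x,t)$ extends continuously to continuous records. This extension is the robust filter \cite{Dav}, and it is written out in \eqref{eq:FK}. We set $w^\e:=-\e\log q^\e$. For $y\in C^1$, it agrees up to $O(\e)$ with the function $w^\e$ of \cite[Section 4]{CMMM}.

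\begin{theorem}\label{thm:main}
There is a universal constant $c_*\in(0,\infty)$ with the following property. Assume \eqref{H} and $h'(0)\neq0$. Let $\sigma>0$, and let $y/\sigma$ be a standard Brownian motion.
\begin{description}
\item[$(i)$] Almost surely, for all $x>0$ and $t>0$,
\[
\lim_{\e\to0}\frac{w^\e(x,t)-w(x,t)}{\e^{3/4}}=c_*\,\frac{\nu_{x,t}([0,t])}{\sqrt{\sigma|h'(0)|}}.
\]
\item[$(ii)$] Almost surely, for every compact $Q\subset(0,\infty)^2$ there is $C<\infty$ such that, for all small $\e$,
\[
-C\e|\log\e|\leq w^\e-w\leq C\e^{3/4}\quad\text{on }Q.
\]
\item[$(iii)$] If $h$ is monotone, then for all $x,t>0$ we have $\nu_{x,t}\neq0$ on an event of positive probability.
\end{description}
\end{theorem}

The constant $c_*$ is given by the variational formula \eqref{eq:cstar}. We do not know its numerical value.

\begin{remark}
Statements $(i)$ and $(ii)$ pass to every record whose law on bounded intervals is absolutely continuous with respect to the above. By Girsanov's theorem, this covers $y=\int_0^\cdot h(\check x)\dd s+\sigma B$, where $\check x$ is any signal independent of the Brownian motion $B$. The record, and hence $\sigma$, is kept fixed as $\e\to0$.
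\end{remark}

\begin{remark}
When $\nu_{x,t}\ne0$, the prefactor $q^\e e^{w/\e}$ equals $\exp(-(c+o(1))\e^{-1/4})$ with $c>0$. So the filtering density has no WKB expansion with a power of $\e$ as prefactor.
\end{remark}

The following heuristic explains the exponent. Take $\sigma|h'(0)|=1$. A window of length $\tau$ around a contact time has contact mass of order $\sqrt\tau$. A fluctuation of size $\sqrt{\e\tau}$ in this window therefore costs $\tau\sqrt\e$, which reaches $\e$ when $\tau=\sqrt\e$. There are about $\e^{-1/4}\nu_{x,t}([0,t])$ such windows, and confinement costs about $\e$ in each. With a contact mass of order $\tau$, the same count would give the Airy exponent $2/3$ familiar from smooth walls \cite{FS}.

\section{A control problem interpretation of the error}\label{sec:control}

In this section $y$ is a fixed continuous record. Constants $C$ are uniform for $(x,t)$ in a compact set $Q\subset(0,\infty)^2$.

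\subsection{An action regularised by the Fisher information}

A \emph{random path} on $I$ is a square-integrable random element $X$ of $H^1(I;\R_+)$. It lives on an auxiliary probability space, with probability $\mathrm P$ and expectation $\E$. It is \emph{ordered} if $X=\gamma_\upsilon$, where $\upsilon$ is uniform on $(0,1)$ and $\gamma_u\leq\gamma_{u'}$ for $u\leq u'$.

If a random variable $Y\geq0$ has a density $\rho$ with $\sqrt\rho\in H^1(0,\infty)$, let
\[
\cI(Y):=4\int_0^\infty\big((\sqrt\rho)'\big)^2=\int_0^\infty\frac{(\rho')^2}{\rho}.
\]
Otherwise let $\cI(Y):=\infty$. We do not require $\rho(0)=0$. The Cauchy--Schwarz inequality applied to $\int_v^\infty|\rho'|$ gives
\begin{equation}\label{eq:rho}
\rho(v)^2\leq\cI(Y)\,\mathrm P(Y>v).
\end{equation}
We fix a random variable $\xi$ with density $2\sin^2(\pi v)$ on $[0,1]$. Its Fisher information on the whole line is $4\pi^2$.

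For $L>0$, and for paths on $[0,t]$ with both ends free, define
\[
\bar J(\gamma):=J(\gamma)+L|\gamma(t)-x|,\qquad
\cA_\e(X):=\E\bar J(X)+\frac{\e^2}8\int_0^t\cI(X_s)\dd s.
\]

\begin{proposition}[Variational formula]\label{prop:var}
There is $L_0$ such that, for each $L\geq L_0$, the following holds for $(x,t)\in Q$ and $0<\e\leq1/2$.
\begin{description}
\item[$(a)$] Some ordered random path satisfies $\cA_\e(X)\leq w^\e(x,t)+C\e|\log\e|$.
\item[$(b)$] If $X_0$ and $X_t$ have densities bounded by $2/\e$, then $w^\e(x,t)\leq\cA_\e(X)+C\e|\log\e|$.
\end{description}
\end{proposition}

The proof is in the appendix. Using $(a)$, and $(b)$ with $X=\gamma+\sqrt\e\,\xi$, we see that $w^\e(x,t)\to\min\bar J$. This minimum is therefore the same for all $L\geq L_0$. We fix $L=L_0+1$. Then every minimiser of $\bar J$ ends at $x$, since otherwise it would give a smaller value for $L_0$. Thus
\begin{equation}\label{eq:easy}
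\min\bar J=w(x,t),\qquad w^\e(x,t)\to w(x,t),\qquad w^\e(x,t)\geq w(x,t)-C\e|\log\e|.
\end{equation}

\subsection{Expansion around an optimal trajectory}

Let $\Phi(v):=\int_0^vf$, $\Psi_0:=\psi+\Phi$ and $\Psi_1:=L|\cdot-x|-\Phi$. Then
\[
\bar J(\gamma)=\Psi_0(\gamma(0))+\Psi_1(\gamma(t))+J_{[0,t]}(\gamma),\qquad
J_I(\gamma):=\int_I\big[\tfrac12\dot\gamma^2+U(\gamma)\big]\dd s-\int_Ih(\gamma)\dd y.
\]

\begin{lemma}[Optimality condition]\label{lem:EL}
Let $\gamma$ minimise $J_I$ among the paths on $I=[s_0,s_1]\subset[0,t]$ with the same end values. Define $z$ and $F$ as in \eqref{eq:z}, with $\gamma$ in place of $\bar x$ and integrals starting at $s_0$. Then $\gamma\in C^1(I)$, the function $F$ is continuous and nondecreasing, and $\nu:=\mathrm dF$ is carried by $\{\gamma=0\}$. Moreover,
\begin{equation}\label{eq:speed}
\|\dot\gamma\|_\infty\leq2\|z\|_\infty+|I|^{-1/2}\|\dot\gamma\|_2.
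\end{equation}
For every path $\gamma+Z$,
\begin{equation}\label{eq:expand}
J_I(\gamma+Z)=J_I(\gamma)+e_I(Z)+[\dot\gamma Z]_{s_0}^{s_1}+R_I(Z),\qquad
e_I(Z):=\frac12\int_I\dot Z^2\dd s+\int_IZ\dd\nu,
\end{equation}
where $e_I(Z)\geq0$ and, with $C$ independent of $\gamma$ and $I$,
\begin{equation}\label{eq:rem}
|R_I(Z)|\leq C\Big(Z(s_0)^2+Z(s_1)^2+\int_I\big[(1+|\dot\gamma|)Z^2+|Z\dot Z|\big]\dd s\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $k:=h(\gamma+Z)-h(\gamma)-h'(\gamma)Z$ and
\[
R_I(Z):=\int_I\big[U(\gamma+Z)-U(\gamma)-U'(\gamma)Z\big]\dd s-\int_Ik\dd y.
\]
We have $|k|\leq CZ^2$ and $|\dot k|\leq C(|\dot\gamma|Z^2+|Z\dot Z|)$, which gives \eqref{eq:rem}. By the definition of $z$,
\begin{equation}\label{eq:expand0}
J_I(\gamma+Z)-J_I(\gamma)=\frac12\int_I\dot Z^2\dd s-\int_IF\dot Z\dd s+[zZ]_{s_0}^{s_1}+R_I(Z).
\end{equation}
Testing with small $Z\geq0$ of compact support shows that $F$ is nondecreasing. Testing with $Z$ of either sign shows that $F$ is locally constant on $\{\gamma>0\}$.

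Consequently $\dot\gamma=z-F$ can only jump downwards. At an interior zero $s$ of $\gamma$ we have $\dot\gamma(s-)\leq0\leq\dot\gamma(s+)$. So there is no jump, $\dot\gamma(s)=0$ and $F(s)=z(s)$. Thus $F$ is continuous, and either $|F|\leq\|z\|_\infty$ or $F$ is constant. This proves $\gamma\in C^1(I)$ and \eqref{eq:speed}. Integrating by parts in \eqref{eq:expand0} gives \eqref{eq:expand}. Finally $Z\geq0$ on $\{\gamma=0\}$, so $e_I(Z)\geq0$.
\end{proof}

In particular $\|\dot{\bar x}\|_\infty\leq C$, since $\|\dot{\bar x}\|_2$ and $\|z\|_\infty$ are bounded by coercivity. We write $\nu=\nu_{x,t}$, and denote the contact set by
\[
\cC:=\{s\in(0,t):\bar x(s)=0\}.
\]
On long intervals the remainder may cancel $e_I$, since $\bar x$ may be a degenerate minimiser. The next lemma recovers $e_I$ on short intervals near $\cC$.

\begin{lemma}[Localisation]\label{lem:loc}
For $\eta\in(0,1)$ there is $\delta>0$ with the following property. Let $I$ have length at most $\delta$ and both ends in $\cC$. Let $A$ be a compact interval in the interior of $I$ such that $\nu$ charges both components of $I\setminus A$. Then there is $r>0$ such that every path $\gamma$ on $I$ with end values at most $r$ satisfies
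\[
J_I(\gamma)\geq J_I(\tilde x)+(1-\eta)\,e_A(\gamma-\bar x).
\]
Here $\tilde x$ minimises $J_I$ with the end values of $\gamma$, and $e_A$ is built with $\nu$.
\end{lemma}

\begin{proof}
Let $\tilde x$ be a minimiser on an interval $I'$ of length at most $\delta\leq1$, with $\|\dot{\tilde x}\|_2\leq1+\|\dot{\bar x}\|_{L^2(0,t)}$. Tildes mark the objects attached to it by Lemma~\ref{lem:EL}. If $Z$ vanishes at the ends of $I'$, then $\|Z\|_\infty^2\leq\delta\|\dot Z\|_2^2$, and \eqref{eq:rem} bounds the remainder by $C\delta\|\dot Z\|_2^2$. For small $\delta$ we obtain
\begin{equation}\label{eq:convex}
J_{I'}(\tilde x+Z)\geq J_{I'}(\tilde x)+(1-\eta)\,\tilde e_{I'}(Z).
\end{equation}
In particular, on each subinterval of $I$, the path $\bar x$ is the only minimiser with its end values.

Now let $\tilde x$ be as in the statement, and let $r\to0$. Comparison with $\bar x$ plus a nonnegative affine function gives $\limsup J_I(\tilde x)\leq J_I(\bar x)$. Every weak limit point of $\tilde x$ is thus a minimiser with zero end values, and equals $\bar x$. The kinetic energies converge as well, so $\tilde x\to\bar x$ in $H^1(I)$. Hence $\tilde F\to F-z(\min I)$ in $L^2(I)$.

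For small $r$, the function $\tilde F$ is therefore nonconstant on each component of $I\setminus A$. Each component then contains a zero of $\tilde x$ and a zero of $\bar x$, hence a point where $\tilde x=\bar x$. By uniqueness, $\tilde x=\bar x$ between these two points. So $\tilde x=\bar x$ and $\tilde\nu=\nu$ on $A$. We conclude from \eqref{eq:convex} and $\tilde e_I\geq\tilde e_A$.
\end{proof}

\section{The cell problem}\label{sec:cell}

\subsection{Free and pinned energies}

\begin{definition}
A \emph{contact pair} on $I$ consists of $\gamma\in C^1(I;\R_+)$ and a finite nonatomic measure $\nu\geq0$ carried by $\{\gamma=0\}$. With $e_I$ as in \eqref{eq:expand}, set
\[
\cF_\e(X;I):=\E\,e_I(X-\gamma)+\frac{\e^2}8\int_I\cI(X_s)\dd s.
\]
The \emph{free energy} $\Lambda^-_\e(I)$ is the infimum of $\cF_\e(X;I)$ over ordered random paths. The \emph{pinned energy} $\Lambda^+_\e(I)$ is the infimum over all random paths such that $X-\gamma$ has the law of $\e^{3/4}\xi$ at each end of $I$.
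\end{definition}

By restriction, $\Lambda^-_\e$ is superadditive over adjacent intervals. It is also nondecreasing in $I$ and in $\e$. The energy $\Lambda^+_\e$ is subadditive: two random paths with the same law at a junction can be joined, by making them conditionally independent given their common value there. If $\nu(I)>0$ and $\gamma+Z\geq0$, then
\begin{equation}\label{eq:sup}
\|Z\|_{L^\infty(I)}\leq\frac1{\nu(I)}\int_IZ\dd\nu+|I|^{1/2}\|\dot Z\|_{L^2(I)}.
\end{equation}

Suppose that $\nu$ is carried by a closed Lebesgue-null set $\cK$. Define $\ell>0$ by $\ell(s)^2=\e\big(\sqrt\e+\operatorname{dist}(s,\cK\cup\partial I)\big)$, and let
\begin{equation}\label{eq:E}
\cE_\e(I):=\int_I\Big(\dot\ell^2+\frac{\e^2}{\ell^2}\Big)\dd s+\int_I\ell\dd\nu
=\e^{3/4}\nu(I)+\frac{5\e}2\sum_G\log\Big(1+\frac{|G|}{2\sqrt\e}\Big),
\end{equation}
where $G$ runs over the components of $I\setminus\cK$. The random path $\gamma+\ell\xi$ is ordered and pinned. Hence, with a universal constant,
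\begin{equation}\label{eq:profile}
\Lambda^\pm_\e(I)\leq C\cE_\e(I).
\end{equation}
If $\nu(I)=0$ we may take $\cK=\emptyset$, and then $\Lambda^+_\e(I)=O(\e|\log\e|)$.

\begin{definition}
A \emph{cell} is a contact pair on $I=[s_0,s_1]$ with $\gamma=\dot\gamma=0$ at both ends. Its \emph{length} is $|I|$, its \emph{mass} is $\nu(I)$, and its \emph{forcing} is $z(s):=\dot\gamma(s)+\nu([s_0,s])$. Cells are identified under time translations.
\end{definition}

The \emph{$\e$-rescaling} of a cell divides time by $\sqrt\e$, paths by $\e^{3/4}$, and the measure and the forcing by $\e^{1/4}$. By a change of variables, $\Lambda^\pm_\e$ and $\cE_\e$ are $\e$ times the values of $\Lambda^\pm_1$ and $\cE_1$ for the rescaled cell.

\begin{lemma}[Stability]\label{lem:stab}
A cell is determined by its forcing. Consider two cells on $I$ with forcings $z,\tilde z$. Assume that $|I|$, $\|z\|_\infty$ and $1/\nu(I)$ are at most $D$. If $r:=\|z-\tilde z\|_\infty$ is small enough in terms of $D$, then
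\[
|\tilde\Lambda^\pm_1(I)-\Lambda^\pm_1(I)|\leq C_D\,r\,\big(1+\Lambda^\pm_1(I)\big).
\]
\end{lemma}

\begin{proof}
Write $F=z-\dot\gamma$ and $\tilde F=\tilde z-\dot{\tilde\gamma}$. Integration by parts gives
\[
\int_I(F-\tilde F)(\dot\gamma-\dot{\tilde\gamma})\dd s=\int_I\gamma\dd\tilde\nu+\int_I\tilde\gamma\dd\nu\geq0.
\]
Hence $\|\dot\gamma-\dot{\tilde\gamma}\|_2^2+\|F-\tilde F\|_2^2\leq\|z-\tilde z\|_2^2$. This proves the first assertion, and gives $\|\dot\gamma\|_2\leq\|z\|_2$ when applied to the zero cell. For a path $X=\gamma+Z$,
\[
\tilde e_I(X-\tilde\gamma)-e_I(Z)=\int_I\dot Z(\dot\gamma-\dot{\tilde\gamma})\dd s+\frac12\|\dot\gamma-\dot{\tilde\gamma}\|_2^2+Z(s_1)(\tilde z-z)(s_1)-\int_I\dot X(\tilde F-F)\dd s.
\]
By \eqref{eq:sup}, this is at most $C_Dr(1+e_I(Z))$ in absolute value. The Fisher term and the admissible random paths are the same for both cells, so the result follows.
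\end{proof}

After mapping $I$ onto $[0,1]$, the same computation shows that the $\Lambda_1^\pm$ are infima of continuous functions of the length and the forcing. They are therefore measurable.

\subsection{From free to pinned end conditions}

\begin{lemma}[Truncation]\label{lem:trunc}
For $\eta\in(0,1)$ there is $\beta\in(0,1)$ with the following property. For every ordered random path $X=\gamma_\upsilon$ there is an ordered random path $X^\eta\leq\gamma_{1-\beta}$ such that
\[
\E\varphi(X^\eta)\leq(1+\eta)\E\varphi(X)\quad\text{for all measurable }\varphi\geq0,\qquad
\cI(X^\eta_s)\leq(1+\eta)\cI(X_s)\quad\text{for all }s.
\]
\end{lemma}

\begin{proof}
Let $g(u)$ be proportional to $\min\{1,\,2\log_+((1-u)/\beta)/|\log\beta|\}$, with $\int_0^1g^2=1$. As $\beta\to0$, we have $\|g\|_\infty\to1$ and $\int_0^1(1-u)g'(u)^2\dd u\to0$. Let $X^\eta:=\gamma_{\upsilon'}$, where $\upsilon'$ has density $g^2$. Only the bound on $\cI$ needs proof.

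Suppose that $\cI(X_s)<\infty$, and let $\rho$ and $H$ be the density and distribution function of $X_s$. Then $X^\eta_s$ has density $\rho\,g(H)^2$. By \eqref{eq:rho},
\begin{align*}
\cI(X_s^\eta)^{1/2}&\leq\|g\|_\infty\cI(X_s)^{1/2}+2\Big(\int\rho^3g'(H)^2\Big)^{1/2}\\
&\leq\Big[\|g\|_\infty+2\Big(\int_0^1(1-u)g'(u)^2\dd u\Big)^{1/2}\Big]\cI(X_s)^{1/2}.
\end{align*}
It remains to take $\beta$ small.
\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
If $Y\geq0$ is independent of $\xi$ and $r>0$, then
\[
\cI(Y+r\xi)\leq\frac{4\pi^2}{r^2}\qquad\text{and}\qquad\cI(Y+r\xi)\leq2\cI(Y)+\frac Cr\,\cI(Y)^{1/2}.
\]
\end{lemma}

\begin{proof}
On the whole line, the Fisher information is convex, positively homogeneous and translation invariant as a function of the density. So it is subadditive, and convolution with a probability measure does not increase it. This gives the first bound.

For the second, split the density of $Y$ as $\rho\chi^2+\rho(1-\chi^2)$, where $\chi(v)=\min(1,v/r)$. The first part vanishes at $0$, and its information on $\R$ is at most $2\cI(Y)+8r^{-2}\mathrm P(Y\leq r)$. After convolution, the second part has information at most $4\pi^2r^{-2}\mathrm P(Y\leq r)$. Finally $\mathrm P(Y\leq r)\leq r\cI(Y)^{1/2}$ by \eqref{eq:rho}.
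\end{proof}

\begin{proposition}[Gluing]\label{prop:glue}
Let $I$ be the union of three consecutive intervals $I_1,I_2,I_3$ with $\nu(I_1),\nu(I_3)>0$, and let $\nu$ be carried by a closed null set $\cK$. Put $\Lambda:=\Lambda_1^-(I)+1$. For every $\eta\in(0,1)$,
\[
\Lambda^+_1(I)\leq(1+\eta)\Lambda+C\big(\Lambda-\Lambda^-_1(I_2)\big)+\sum_{j=1,3}\Big[C\cE_1(I_j)+\frac{C_\eta}{|I_j|}\Big(1+\frac{\Lambda^2}{\nu(I_j)^2}\Big)\Big].
\]
The constant $C$ is universal, and $C_\eta$ depends only on $\eta$.
\end{proposition}

\begin{proof}
Choose an ordered $X=\gamma_\upsilon$ with $\cF_1(X;I)\leq\Lambda$. Then
\begin{equation}\label{eq:ends}
\cF_1(X;I_1)+\cF_1(X;I_3)\leq\Lambda-\Lambda^-_1(I_2).
\end{equation}
Replacing $X$ by $X^\eta$ multiplies $\cF_1$ on each subinterval by at most $1+\eta$. Let $Z:=X^\eta-\gamma$. The function $u\mapsto\int_I\gamma_u\dd\nu$ is nonnegative and nondecreasing, with integral at most $\Lambda$. Therefore $\int_IZ\dd\nu\leq\Lambda/\beta$ almost surely.

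We keep $X^\eta$ on $I_2$ and modify it on $I_1$. The construction on $I_3$ is symmetric. Write $I_1=[0,3\tau]$, and let $\ell$ be the function in \eqref{eq:E} for $I_1$ and $\e=1$. For $r\in[2\tau,3\tau]$ and $\xi$ independent of $Z$, set
\[
\theta(s):=\min\Big\{1,\frac s\tau\Big\},\qquad
\vartheta_r(s):=\min\Big\{1,\Big(\frac{(r-s)_+}\tau\Big)^{2/3}\Big\},\qquad
X':=\gamma+\theta Z+\vartheta_r\ell\xi.
\]
This random path is nonnegative. It equals $\gamma+\xi$ at $0$ and $X^\eta$ at $3\tau$.

We have $\int(\dot\theta^2+\dot\vartheta_r^2)\leq C/\tau$ and $\|\ell\|_\infty\leq1+|I_1|^{1/2}\|\dot\ell\|_2$. Together with \eqref{eq:sup}, this gives
\[
e_{I_1}(X'-\gamma)\leq Ce_{I_1}(Z)+C\cE_1(I_1)+\frac C\tau\Big(1+\frac{\Lambda^2}{\beta^2\nu(I_1)^2}\Big).
\]
We bound the Fisher term with Lemma~\ref{lem:smooth}. For $s\leq\tau$ we have $\vartheta_r=1$, so $\cI(X'_s)\leq4\pi^2\ell^{-2}$. For $s\geq\tau$ we have $\theta=1$, so
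\[
\cI(X'_s)\leq2\cI(X^\eta_s)+C\,\frac{\mathbf 1_{s<r}}{\vartheta_r(s)}\big(\cI(X^\eta_s)+\ell(s)^{-2}\big).
\]
For each $s$, the average of $\mathbf 1_{s<r}/\vartheta_r(s)$ over $r\in[2\tau,3\tau]$ is at most $3$. So some $r$ gives
\[
\int_{I_1}\cI(X'_s)\dd s\leq C\cF_1(X^\eta;I_1)+C\cE_1(I_1).
\]
Adding the three intervals and using \eqref{eq:ends} completes the proof.
\end{proof}

\section{The cell problem with a Brownian forcing}\label{sec:brown}

\subsection{A regenerative structure}

Let $W$ be a standard Brownian motion, let $K>0$, and put $B^K(s):=W(s)+Ks$. For $\lambda\geq0$, let $a(\lambda)$ be the last minimiser on $\R_+$ of
\[
Y^\lambda(s):=\int_0^s(B^K(r)-\lambda)\dd r.
\]
Almost surely $a(0)>0$, the function $a$ is strictly increasing, and $B^K(a(\lambda))=\lambda$.

\begin{theorem}[Bertoin \cite{Ber}]\label{thm:ber}
\begin{description}
\item[$(i)$] For each $\lambda\geq0$, the process $B^K(a(\lambda)+\cdot)-\lambda$ is independent of $B^K$ killed at $a(\lambda)$, and its law does not depend on $\lambda$.
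\item[$(ii)$] The process $a(\cdot)-a(0)$ has the law of the first passage process of $B^K$. It is thus a subordinator with no drift and with L\'evy measure $(2\pi r^3)^{-1/2}e^{-K^2r/2}\dd r$.
\end{description}
\end{theorem}

Part $(ii)$ is the main result of \cite{Ber}, for the Burgers equation at time $1/K$. Part $(i)$ is the splitting property behind it. It is an instance of the last exit decomposition \cite{Get}, because $a(\lambda)$ is the last visit to $(0,0)$ of the Feller process $(B^K-\lambda,\,Y^\lambda-\min_{[0,\cdot]}Y^\lambda)$, whose semigroup does not depend on $\lambda$.

Let $F^K$ be the derivative of the greatest convex minorant of $Y^0$. It is continuous, because $Y^0$ is $C^1$. The function $\int_0^\cdot(B^K-F^K)$ and the measure $\nu^K:=\mathrm dF^K$ form a contact pair. Its restriction to $[a(\lambda),a(\lambda+m)]$ is a cell of mass $m$ with forcing $B^K-\lambda$.

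This cell is a function of the shifted path after $a(\lambda)$, and also a function of the path killed at $a(\lambda+m)$. By part $(i)$, its law $\Pi^m_K$ does not depend on $\lambda$, and non-overlapping intervals $[\lambda,\lambda+m]$ give independent cells. By Brownian scaling, the $\e$-rescaling maps $\Pi^{M\e^{1/4}}_K$ to $\Pi^M_{K\e^{1/4}}$.

For these cells we take for $\cK$ the closure of the range of $a$. It carries $\nu^K$ on $[a(0),\infty)$. By part $(ii)$ it is a null set, and its gaps are the jumps of $a$. The sum in \eqref{eq:E} for $\e=1$ is then a Poisson sum. Its $j$-th cumulant under $\Pi^M_K$ is at most $M\int_0^\infty\log^j(1+r/2)\,r^{-3/2}\dd r$. Hence
\begin{equation}\label{eq:moment}
\int(\cE_1/M)^4\dd\Pi^M_K\leq C\qquad\text{for all }K>0,\ M\geq1.
\end{equation}

The rescaled drift $K\e^{1/4}$ tends to zero, and the convex minorant on $\R_+$ does not exist at zero drift. The cells nevertheless have a limit law.

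\begin{lemma}[Removing the drift]\label{lem:drift}
For each $m>0$ there is a probability law $\Pi^m$ on cells such that, for every $K>0$,
\[
\mathrm d\Pi^m_K=e^{Km-K^2T/2}\dd\Pi^m,
\]
where $T$ is the length of the cell.
\end{lemma}

\begin{proof}
Let $B$ be the canonical process and $\mathbb P_K$ the law of $B^K$. Fix $K,K'>0$, and put
\[
\mathcal D_s:=\exp\big((K'-K)B(s)-\tfrac12(K'^2-K^2)s\big).
\]
For $n>m$, let $T_n$ be the hitting time of $n$. It is finite under both laws, so $\mathrm d\mathbb P_{K'}=\mathcal D_{T_n}\dd\mathbb P_K$ on the past of $T_n$. Write $a=a(m)$, and let $a_n$ be the last minimiser of $Y^m$ on $[0,T_n]$. For a bounded nonnegative functional of killed paths, let $\Gamma$ and $\Gamma_n$ be its values on $B|_{[0,a]}$ and $B|_{[0,a_n]}$.

On the event $\{a<T_n\}=\{\max_{[0,a]}B<n\}$ we have $a_n=a$. This event contains the event that $B$ stays above $m$ after $T_n$. The latter is independent of the past of $T_n$, and its probability tends to $1$. Therefore
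\[
\mathbb E_{K'}[\Gamma_n]=\mathbb E_K[\Gamma_n\mathcal D_{T_n}]=(1+o(1))\,\mathbb E_K[\Gamma\mathcal D_{T_n};\,a<T_n].
\]
On $\{a<T_n\}$, the ratio $\mathcal D_{T_n}/\mathcal D_a$ is a function of $B(a+\cdot)-m$. Let $\kappa_n$ be the expectation of this function. Theorem~\ref{thm:ber}$(i)$ gives
\[
\mathbb E_{K'}[\Gamma_n]=(1+o(1))\,\kappa_n\,\mathbb E_K[\Gamma\mathcal D_a;\,a<T_n].
\]
The left side tends to $\mathbb E_{K'}[\Gamma]$. The choice $\Gamma=\min(1,1/\mathcal D_a)$ shows that $\kappa_n$ has a limit $\kappa\in(0,\infty)$. Thus $\mathbb E_{K'}[\Gamma]=\kappa\,\mathbb E_K[\Gamma\mathcal D_a]$.

Now $B(a)=m$ and $a=a(0)+T$, and $a(0)$ is independent of the cell on $[a(0),a(m)]$. So $\Pi^m_{K'}$ is proportional to $e^{-(K'^2-K^2)T/2}\Pi^m_K$. By Theorem~\ref{thm:ber}$(ii)$, the density of $T$ under $\Pi^m_K$ is $m(2\pi T^3)^{-1/2}e^{-(m-KT)^2/(2T)}$. Hence $e^{K^2T/2-Km}\Pi^m_K$ has total mass one, and so does not depend on $K$.
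\end{proof}

\subsection{The constant $c_*$}

The density in Lemma~\ref{lem:drift} is multiplicative under concatenation. For $M\in\N$, a cell of law $\Pi^M$ is therefore a concatenation of $M$ independent cells of law $\Pi^1$. Define
\begin{equation}\label{eq:cstar}
c_*:=\sup_{M\in\N,\ M\geq1}\ \frac1M\int\Lambda^-_1\dd\Pi^M.
\end{equation}

\begin{proposition}\label{prop:cstar}
We have $0<c_*<\infty$. For every $\eta>0$, as the integer $M$ tends to infinity,
\[
\Pi^M\big(\Lambda^-_1\geq(c_*-\eta)M\ \text{ and }\ \Lambda^+_1\leq(c_*+\eta)M\big)\longrightarrow1.
\]
\end{proposition}

\begin{proof}
Letting $K\to0$ in \eqref{eq:moment} shows, by Fatou's lemma, that $\cE_1$ has a finite mean $c_0$ under $\Pi^1$. Concatenate infinitely many independent cells of law $\Pi^1$. Along this sequence $\cE_1$ is additive, $\Lambda_1^-$ is superadditive, $\Lambda^+_1$ is subadditive, and $0\leq\Lambda_1^\pm\leq C\cE_1$. By Kingman's theorem \cite{Kin}, their values on the first $M$ cells, divided by $M$, converge almost surely to finite constants $c_0$, $c_*$ and $c^+$.

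To see that $c_*>0$, it suffices to show that $\Lambda^-_1(I)>0$ for each cell of mass one. Suppose that $\cF_1(X;I)\leq\phi$. By \eqref{eq:sup}, $\E\|X-\gamma\|_\infty\leq b:=\phi+\sqrt{2|I|\phi}$. So $X_s$ lies in an interval of length $4b$ with probability at least $1/2$, and \eqref{eq:rho} gives $\cI(X_s)\geq(8b)^{-2}$. Thus $\phi\geq|I|/(512b^2)$, which fails for small $\phi$.

It remains to show that $c^+\leq c_*$. Fix $k\geq3$, and apply Proposition~\ref{prop:glue} with $I_1,I_2,I_3$ made of $n$, $(k-2)n$ and $n$ cells. Divide by $kn$ and let $n\to\infty$. By stationarity, each term converges in probability. The terms containing $C_\eta$ vanish, because $\Lambda/n$ converges and $|I_j|\to\infty$ in probability. We obtain
\[
c^+\leq(1+\eta)c_*+C(c_*+c_0)/k.
\]
Let $k\to\infty$ and $\eta\to0$.
\end{proof}

\section{The vanishing viscosity limit -- Proof of Theorem~\ref{thm:main}}\label{sec:proof}

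Let $\varsigma:=\sigma|h'(0)|$. Replace $(x,y,\e)$ by $(x/\varsigma,y/\varsigma,\e/\varsigma^2)$, and $(f,h,\psi)$ by $(f(\varsigma\,\cdot)/\varsigma,\,h(\varsigma\,\cdot)/\varsigma,\,\psi(\varsigma\,\cdot)/\varsigma^2)$. This divides $w^\e$ and $w$ by $\varsigma^2$ and $\nu$ by $\varsigma$, and leaves $h'(0)$ unchanged. It accounts for the factor $\varsigma^{-1/2}$ in the theorem. We may therefore assume that
\[
W:=-h'(0)\,y\quad\text{is a standard Brownian motion.}
\]

\subsection{Embedding the contact set}

The forcing $z$ in \eqref{eq:z} depends on the whole record, so Theorem~\ref{thm:ber} does not apply to it. We place $\cC$ inside the regenerative set of $B^K$ instead.

\begin{lemma}\label{lem:embed}
Almost surely, for every compact $Q\subset(0,\infty)^2$, there are $\tau_0>0$ and integers $K\geq1$, $\bar\lambda\geq4$ such that the following holds for all $(x,t)\in Q$.
\begin{description}
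\item[$(a)$] $\cC\subset[\tau_0,t-\tau_0]$.
\item[$(b)$] $|z(r)-z(s)-W(r)+W(s)|\leq K|r-s|$ for $s\in\cC$ and $r\in[0,t]$.
\item[$(c)$] $\cC=a(S)$ for a compact set $S\subset[2,\bar\lambda-2]$, where $a$ is built from $B^K$.
\item[$(d)$] $\nu(I)\leq\nu^K(I)$ for every interval $I\subset[0,t]$.
\end{description}
\end{lemma}

\begin{proof}
For $s\in\cC$, the function $h'(\bar x)-h'(0)$ is Lipschitz and vanishes at $s$. Integration by parts gives $(b)$ with some constant $K_0$.

We know that $0\leq\bar x(r)=\int_s^r(z-F)$, that $F(s)=z(s)$, and that $F$ is nondecreasing. Hence $\int_s^r(z-z(s))\geq0$, and
\begin{equation}\label{eq:parabola}
\int_s^r\big(W(v)-W(s)\big)\dd v\geq-\frac{K_0}2(r-s)^2\qquad\text{for }s\in\cC,\ r\in[0,t].
\end{equation}
By scaling and Blumenthal's zero-one law, $\liminf_{r\downarrow0}r^{-2}\int_0^rW=-\infty$ almost surely. So there is $r>0$, smaller than all times in $Q$, for which the inequality in \eqref{eq:parabola} fails at $s=0$. It then fails for all $s$ near $0$, which keeps $\cC$ away from $0$. The bound on $\dot{\bar x}$ and the condition $x>0$ keep $\cC$ away from $t$. This proves $(a)$, and $\cC$ is compact.

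Since $W$ has at most linear growth and $t-s\geq\tau_0$, we can increase $K_0$ so that \eqref{eq:parabola} holds for all $r\geq0$. Take $K>K_0$ so large that $B^K\geq2$ on $[\tau_0,\infty)$. For $s\in\cC$ and $\lambda=B^K(s)$, we get
\[
Y^\lambda(r)-Y^\lambda(s)\geq\tfrac12(K-K_0)(r-s)^2\qquad\text{for all }r\geq0.
\]
Thus $s=a(\lambda)$, and $(c)$ holds with $S=B^K(\cC)$. Finally, for $s<s'$ in $\cC$,
\[
\nu([s,s'])=z(s')-z(s)\leq B^K(s')-B^K(s)=\nu^K([s,s']).
\]
This implies $(d)$, since $\nu$ is carried by $\cC$.
\end{proof}

\subsection{A law of large numbers along the optimal trajectory}

From now on, $\Lambda^\pm_\e(I)$ refers to the contact pair $(\bar x,\nu)$. Let $\e_k:=k^{-8}$.

\begin{proposition}\label{prop:lln}
Almost surely, for all $x,t>0$ and every compact interval $I\subset[0,t]$,
\[
\limsup_{k\to\infty}\e_k^{-3/4}\Lambda^+_{\e_k}(I)\leq c_*\nu(I)\leq\liminf_{k\to\infty}\e_k^{-3/4}\Lambda^-_{\e_k}(I).
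\]
Moreover $\Lambda^+_{\e_k}(I)\leq C\e_k^{3/4}$ for large $k$, uniformly in $I$ and in $(x,t)$ in a compact subset of $(0,\infty)^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: properties of $B^K$ alone.} Fix integers $K,\bar\lambda$ and a rational $\eta\in(0,1)$ with $2\eta<c_*$. By Proposition~\ref{prop:cstar}, there are integers $M,D\geq1$ and a set $\cG$ of cells of mass $M$, with $\Pi^M(\cG)\geq1-\eta$, on which
\[
T\leq D,\qquad\|z\|_\infty\leq D,\qquad\Lambda^-_1\geq(c_*-\eta)M,\qquad\Lambda^+_1\leq(c_*+\eta)M.
\]
Write $\e=\e_k$, $m:=M\e^{1/4}$ and $I_\lambda:=[a(\lambda),a(\lambda+m)]$. Let $\pi_\lambda$ be the $\e$-rescaling of the cell of $B^K$ on $I_\lambda$, and let $N_\lambda:=\cE_1(\pi_\lambda)/M\geq1$.

By Lemma~\ref{lem:drift}, the law of $\pi_\lambda$ is at most $e^{Km}\Pi^M$. By \eqref{eq:moment}, $\mathbb EN_\lambda^4\leq C$ with a universal constant. The cells $\pi_\lambda$ and $\pi_{\lambda'}$ are independent when $|\lambda-\lambda'|\geq m$. So the two integrals below have variance $O(m)=O(k^{-2})$. By the Borel--Cantelli lemma, almost surely,
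\begin{equation}\label{eq:BC}
\limsup_k\int_0^{\bar\lambda}\mathbf 1_{\pi_\lambda\notin\cG}\dd\lambda\leq\eta\bar\lambda,\qquad
\limsup_k\int_0^{\bar\lambda}N_\lambda^2\dd\lambda\leq C\bar\lambda.
\end{equation}
We fix a sample for which Lemma~\ref{lem:embed} holds, and for which \eqref{eq:BC} holds for all $K,\bar\lambda,\eta$. The rest of the proof is deterministic.

\emph{Step 2: choice of a grid.} Take $K,\bar\lambda,S$ from Lemma~\ref{lem:embed}. Since $S$ is compact, there is $r\in(0,1)$ such that $S':=S+[-r,r]$ satisfies $|S'\setminus S|\leq\eta$. The set $S'$ is a finite union of intervals. Call $\lambda\in S'$ \emph{good} if $\lambda\in S$, $\lambda+m\in S$ and $\pi_\lambda\in\cG$. Call it \emph{bad} otherwise.

By continuity of translations in $L^1$, we have $|S\setminus(S-m)|\to0$. For large $k$, the bad set thus has measure at most $2\eta\bar\lambda$. By \eqref{eq:BC} and the Cauchy--Schwarz inequality, the integral of $N_\lambda$ over it is at most $C\bar\lambda\sqrt\eta$. Averaging over $\lambda_0\in[0,m)$, we find a grid $\{\lambda_0+jm:j\geq0\}$ on which
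\begin{equation}\label{eq:bad}
m\sum_{\lambda\text{ bad}}N_\lambda\leq C\bar\lambda\sqrt\eta.
\end{equation}

\emph{Step 3: estimates on each cell.} If $\lambda$ is good, both ends of $I_\lambda$ lie in $\cC$. Then $(\bar x,\nu)$ is a cell on $I_\lambda$, with forcing $z-z(a(\lambda))$. By Lemma~\ref{lem:embed}$(b)$, this differs from $B^K-\lambda$ by at most $2KD\sqrt\e$. After rescaling, the difference is at most $2KD\e^{1/4}$. In particular $\nu(I_\lambda)=(1+o(1))m$, uniformly over good $\lambda$. Since $\e M=\e^{3/4}m$, Lemma~\ref{lem:stab} gives, for large $k$ and all good $\lambda$,
\begin{equation}\label{eq:good}
\Lambda^-_\e(I_\lambda)\geq(c_*-2\eta)\e^{3/4}\nu(I_\lambda),\qquad
\Lambda^+_\e(I_\lambda)\leq(c_*+2\eta)\e^{3/4}\nu(I_\lambda).
\end{equation}
For arbitrary $\lambda$ we use \eqref{eq:profile} with the set $\cK$ of $B^K$, which contains $\cC$. With Lemma~\ref{lem:embed}$(d)$, this gives
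\begin{equation}\label{eq:any}
\nu(I\cap I_\lambda)\leq mN_\lambda,\qquad\Lambda^+_\e(I\cap I_\lambda)\leq C\e^{3/4}mN_\lambda.
\end{equation}

\emph{Step 4: summation.} Let $k$ be so large that $m<r$. The intervals $I_\lambda$, for grid points $\lambda\in S'$, then cover $\cC$. They divide $I$ into four kinds of pieces.
\begin{itemize}
\item Good cells contained in $I$ satisfy \eqref{eq:good}.
\item Parts of bad cells contribute at most $C\bar\lambda\sqrt\eta$ in total to $\nu$ and to $\e^{-3/4}\Lambda_\e^+$, by \eqref{eq:bad} and \eqref{eq:any}.
\item At most two good cells are cut by the ends of $I$. They contribute $O(m)$ to the same quantities, because \eqref{eq:E} bounds $\cE_1$ by $M+2D$ on $\cG$.
\item The rest of $I$ consists of a bounded number of intervals without mass. On each of them $\Lambda^+_\e=O(\e|\log\e|)$.
\end{itemize}
Subadditivity and superadditivity yield
\begin{align*}
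\limsup_k\e^{-3/4}\Lambda^+_\e(I)&\leq(c_*+2\eta)\nu(I)+C\bar\lambda\sqrt\eta,\\
\liminf_k\e^{-3/4}\Lambda^-_\e(I)&\geq(c_*-2\eta)\big(\nu(I)-C\bar\lambda\sqrt\eta\big).
\end{align*}
Since $\bar\lambda$ does not depend on $\eta$, we may let $\eta\to0$.

For the uniform bound, fix one value of $\eta$ and use \eqref{eq:any} for all grid points in $[0,\bar\lambda]$. A suitable grid gives
\[
\Lambda^+_\e(I)\leq C\e^{3/4}\int_0^{\bar\lambda}N_\lambda\dd\lambda+C\e|\log\e|,
\]
and \eqref{eq:BC} bounds the integral.
\end{proof}

\subsection{End of the proof}

Fix a sample for which Lemma~\ref{lem:embed} and Proposition~\ref{prop:lln} hold. Write $|\nu|:=\nu([0,t])$.

\paragraph{Proof of the upper bound in $(i)$.}
Cut $[\tau_0,t-\tau_0]$ into finitely many intervals of length at most $\delta\le1$. For $\e=\e_k$, choose on each of them a random path that attains $\Lambda^+_\e$ up to $\e$. On $[0,\tau_0]$, use $\bar x+\ell\xi$ with
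\[
\ell(s)^2=\e\min\{\e+s,\ \sqrt\e+\tau_0-s\},
\]
and use the symmetric profile on $[t-\tau_0,t]$. These two intervals carry no mass and cost $O(\e|\log\e|)$. Joining all the pieces gives a random path $X=\bar x+Z$, in which $Z_0$ and $Z_t$ have the law of $\e\xi$. By Proposition~\ref{prop:lln} and the pinning,
\[
\cF_\e(X;[0,t])\leq(c_*|\nu|+o(1))\,\e^{3/4},\qquad\E\|Z\|_2^2\leq C\e+2\delta^2\,\E\|\dot Z\|_2^2.
\]
So \eqref{eq:rem} gives $\E|R_{[0,t]}(Z)|\leq C(\delta+\e^{1/8})\e^{3/4}$. The end costs $\Psi_0,\Psi_1$ are Lipschitz, so \eqref{eq:expand} yields
\[
\cA_{\e_k}(X)\leq w(x,t)+\big(c_*|\nu|+C\delta+o(1)\big)\,\e_k^{3/4}.
\]
For $\e\in(\e_{k+1},\e_k]$, the same $X$ is admissible in Proposition~\ref{prop:var}$(b)$, and $\cA_\e(X)\leq\cA_{\e_k}(X)$. Since $\e_{k+1}/\e_k\to1$ and $\delta$ is arbitrary,
\[
\limsup_{\e\to0}\e^{-3/4}(w^\e-w)(x,t)\leq c_*|\nu|.
\]

\paragraph{Proof of the lower bound in $(i)$.}
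If $\nu=0$, use \eqref{eq:easy}. Otherwise fix $\eta\in(0,1)$, and take $\delta$ from Lemma~\ref{lem:loc} and $\beta$ from Lemma~\ref{lem:trunc}. Cut $[0,t]$ into intervals of length at most $\delta$, and discard those without mass. Shrink each remaining one to the convex hull $I_i$ of its intersection with $\cC$. Since $\nu$ has no atoms, we can choose $A_i\subset I_i$ as in Lemma~\ref{lem:loc} with $\sum_i\nu(A_i)\geq|\nu|-\eta$.

Let $r>0$ be suitable for all the $I_i$. Suppose that a path $\gamma$ is at most $r$ at the ends of every $I_i$. Replacing it on each $I_i$ by a local minimiser gives a path of cost at least $\min\bar J$. Therefore
\begin{equation}\label{eq:pathwise}
\bar J(\gamma)-w(x,t)\geq(1-\eta)\sum_ie_{A_i}(\gamma-\bar x).
\end{equation}

Let $X=\gamma_\upsilon$ be given by Proposition~\ref{prop:var}$(a)$. By \eqref{eq:easy}, $\bar J-w(x,t)\geq0$ and $\E\bar J(X)\to w(x,t)$. So there are $u_\e\in(1-\beta,1)$ with $\bar J(\gamma_{u_\e})\to w(x,t)$. The paths $\gamma_{u_\e}$ are bounded in $H^1$, and their uniform limit points are minimisers. Every minimiser lies below $\bar x$, and so vanishes on $\cC$.

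For small $\e$, the random path $X^\eta\leq\gamma_{u_\e}$ is thus at most $r$ at the ends of every $I_i$, and \eqref{eq:pathwise} applies to it. With Lemma~\ref{lem:trunc},
\[
(1+\eta)\big[(w^\e-w)(x,t)+C\e|\log\e|\big]\geq\cA_\e(X^\eta)-w(x,t)\geq(1-\eta)\sum_i\Lambda^-_\e(A_i).
\]
Since $\Lambda^-_\e$ is nondecreasing in $\e$, the lower bound of Proposition~\ref{prop:lln} holds along all $\e\to0$. Hence
\[
\liminf_{\e\to0}\e^{-3/4}(w^\e-w)(x,t)\geq\frac{1-\eta}{1+\eta}\,c_*\,(|\nu|-\eta).
\]
Letting $\eta\to0$ proves $(i)$.

\paragraph{Proof of $(ii)$.}
The lower bound is in \eqref{eq:easy}. For the upper bound, repeat the first construction with the single interval $[\tau_0,t-\tau_0]$, using the uniform estimate of Proposition~\ref{prop:lln}. Both $\cF_\e(X;[0,t])$ and $\E|R_{[0,t]}(Z)|$ are then $O(\e^{3/4})$, uniformly on $Q$.

\paragraph{Proof of $(iii)$.}
Changing the signs of $h$ and $y$ if needed, assume that $h$ is nondecreasing, so that $h'(0)>0$. For each $n$, the event $\sup_{s\leq t}|y(s)+ns|\leq1$ has positive probability. On this event,
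\[
J(\gamma)=nth(0)+n\int_0^t\big(h(\gamma)-h(0)\big)\dd s+\tfrac12\|\dot\gamma\|_2^2+O(1+\|\dot\gamma\|_2).
\]
Compare $\bar x$ with the path that stays at $0$ until time $t-n^{-1/2}$ and then moves linearly to $x$. This gives
\[
\|\dot{\bar x}\|_2^2\leq C\sqrt n,\qquad\int_0^t\big(h(\bar x)-h(0)\big)\dd s\leq C/\sqrt n.
\]
So $\bar x\to0$ in measure as $n\to\infty$. By \eqref{eq:z}, the function $F/n$ converges to $s\mapsto h'(0)s$ in $L^2(0,t)$, uniformly over the records in the event. For large $n$, the function $F$ is not constant, that is, $\nu_{x,t}\neq0$. \qed

\section{Appendix}

\subsection{Derivation of the variational formula}

Let $b$ be a Brownian motion of variance $\e$, started at $x$ and reflected at $0$. Since $f(0)=0$, the function $e^{-\Phi/\e}q^\e$ solves a heat equation with a potential and a Neumann condition. The Feynman--Kac formula and an integration by parts give
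\begin{equation}\label{eq:FK}
q^\e(x,t)=e^{(\Phi(x)+y(t)h(x))/\e}\,\E\exp\Big(-\frac1\e\Big[\Psi_0(b_t)+\int_0^t\Big(U+\frac\e2f'\Big)(b_r)\dd r-\int_0^ty(t-r)\dd h(b_r)\Big]\Big).
\end{equation}
The martingale part of $h(b)$ has a bounded bracket, and the total variation of its other part has all exponential moments. So \eqref{eq:FK} makes sense for continuous $y$, and is continuous in $y$ for the uniform norm.

\begin{proof}[Proof of Proposition~\ref{prop:var}]
\emph{Step 1: a Lipschitz bound.} For smooth data with $\psi'(0)=0$, the function $u:=\partial_xw^\e+yh'$ is bounded and satisfies
\[
\partial_tu+(u-yh'+f)(\partial_xu-yh'')+f'(u-yh')-hh'-\e f''=\frac\e2\big(\partial^2_{xx}u-yh'''\big),
\]
with $u(0,t)=y(t)h'(0)$ and $u(\cdot,0)=\psi'$. The terms without derivatives of $u$ are bounded by $C(1+|u|)$. The maximum principle bounds $u$ in terms of the time horizon, $\|y\|_\infty$ and the norms in \eqref{H}. By approximation in \eqref{eq:FK}, there is $L_0$ such that $w^\e(\cdot,t)$ is $(L_0-1)$-Lipschitz for the original data. For $L\geq L_0$,
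\begin{equation}\label{eq:average}
\frac\e{2L}\,q^\e(x,t)\leq\int_0^\infty e^{-L|v-x|/\e}q^\e(v,t)\dd v\leq2\e\,q^\e(x,t).
\end{equation}
Let $\cZ$ be this integral with the term $\frac\e2f'$ removed from \eqref{eq:FK}. The removal changes it by a bounded factor, so $-\e\log\cZ=w^\e(x,t)+O(\e|\log\e|)$.

\emph{Step 2: reduction to smooth data.} We have the coercivity bound
\begin{equation}\label{eq:coercive}
\bar J(\gamma)\geq\tfrac18\|\dot\gamma\|_2^2+\|\gamma\|_\infty-C.
\end{equation}
Fix $\e$. Approximate $y$ uniformly by a smooth record. Then approximate $V:=U-h\dot y$, $\Psi_0$ and $\Psi_1$ uniformly by smooth functions with bounded derivatives, with $\Psi_0$ and $\Psi_1$ constant near $0$. This changes $\log\cZ$ by $o(1)$ and $\bar J(\gamma)$ by $o(1)(1+\|\dot\gamma\|_2)$. By \eqref{eq:coercive}, it suffices to treat such data, with constants independent of the approximation.

\emph{Step 3: verification.} Let $p$ and $\hat p$ solve, with Neumann conditions,
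\[
\partial_sp=\frac\e2\partial^2_{xx}p-\frac V\e p,\quad p(\cdot,0)=e^{-\Psi_0/\e},\qquad
-\partial_s\hat p=\frac\e2\partial^2_{xx}\hat p-\frac V\e\hat p,\quad\hat p(\cdot,t)=e^{-\Psi_1/\e}.
\]
The functions $pe^{\Psi_0/\e}$ and $\hat pe^{\Psi_1/\e}$ solve Neumann problems with smooth bounded coefficients and constant data. They are bounded above and away from zero, and Schauder theory bounds their derivatives $\partial_s$, $\partial_x$ and $\partial^2_{xx}$. This justifies the computations below. In particular $\rho^*_s:=p\hat p(\cdot,s)/\cZ$ is a probability density with exponential tails.

Set $\alpha:=-\frac\e2\log(p/\hat p)$ and $\mu:=-\frac\e2\log(p\hat p)$. Then
\[
\partial_s\alpha+\frac12(\partial_x\alpha)^2=V-\frac12(\partial_x\mu)^2+\frac\e2\partial^2_{xx}\mu,\qquad
\partial_s\rho^*+\partial_x(\rho^*\partial_x\alpha)=0,
\]
and $\partial_x\alpha=\partial_x\mu=0$ at the boundary.

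Let $X$ be a random path with $\cA_\e(X)<\infty$, and let $\rho_s$ be the density of $X_s$. Integrating by parts in space and using Young's inequality twice, we get for almost every $s$
\begin{align*}
\frac{\mathrm d}{\mathrm ds}\E\,\alpha(X_s,s)
&\leq\E\Big[\frac12\dot X_s^2+V(X_s,s)\Big]-\int_0^\infty\Big[\frac12(\partial_x\mu)^2\rho_s+\frac\e2\partial_x\mu\,\partial_x\rho_s\Big]\\
&\leq\E\Big[\frac12\dot X_s^2+V(X_s,s)\Big]+\frac{\e^2}8\cI(X_s).
\end{align*}
We integrate in time and use
\[
\alpha(\cdot,0)=\Psi_0-\mu(\cdot,0),\qquad\alpha(\cdot,t)=\mu(\cdot,t)-\Psi_1,\qquad\mu=-\tfrac\e2\log(\cZ\rho^*).
\]
Write $\Ent(X_s):=\int\rho_s\log\rho_s$. Since $\E\log\rho^*_s(X_s)\leq\Ent(X_s)$, we obtain
\begin{equation}\label{eq:fisher}
-\e\log\cZ\leq\cA_\e(X)+\frac\e2\big(\Ent(X_0)+\Ent(X_t)\big).
\end{equation}
This proves $(b)$. The choice $X\equiv\xi$ also shows that $-\e\log\cZ\leq C$.

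\emph{Step 4: the case of equality.} Let $X_0$ have density $\rho^*_0$, and solve $\dot X_s=\partial_x\alpha(X_s,s)$. The vector field is bounded, Lipschitz in space and zero at the boundary. So $X$ is an ordered random path, and $X_s$ has density $\rho^*_s$. All inequalities in Step 3 are then equalities.

Comparison with the exponential law gives $\Ent(X_s)\geq-\E X_s$. With \eqref{eq:coercive},
\[
\cA_\e(X)\leq-\e\log\cZ+\e\,\E\|X\|_\infty\leq-\e\log\cZ+\e\big(\cA_\e(X)+C\big).
\]
Since $\e\leq1/2$, this first gives $\cA_\e(X)\leq C$, and then $\cA_\e(X)\leq-\e\log\cZ+C\e$. This proves $(a)$.
\end{proof}

\end{document}
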